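# On the convergence of K-subspaces from random initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-subspaces is the standard iterative method for subspace clustering. It is commonly started at random, yet its recovery guarantees require a start near the solution. We view the method as a group-sparse autoencoder and analyze it from a random start, for high-dimensional subspaces whose affinity is any constant below one. For two subspaces that do not have a constant fraction of nearly right principal angles, three iterations give exact recovery with high probability. For every $K\ge3$, there are arrangements on which the method fails with probability tending to one, for any fixed number of candidate subspaces. Replacing the first two updates with gradient steps removes this obstruction. On every arrangement, the resulting partition follows an explicit Gaussian rounding law, and its limiting probability of being exact tends to one as candidates or independent runs are added.

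## 1 Introduction

Subspace clustering asks for a partition of data drawn from a union of linear subspaces. The K-subspaces method (Bradley and Mangasarian, 2000; Tseng, 2000) alternates between assigning each point to its nearest candidate subspace and refitting each candidate by PCA. Some variants refit by gradient steps instead (Zhang et al., 2009; Balzano et al., 2012).

The existing theory does not explain what happens from a random start. Wang et al. (2022) prove local convergence from a good partition, which they obtain with a separate spectral algorithm. Liu et al. (2026) analyze the global minimizers of the objective. Lipor et al. (2021) combine randomly initialized runs, but their guarantees concern runs in which the candidates are never refitted.

Our starting point is the group-sparse autoencoder of Theodosis et al. (2021), in which a block of units is activated according to its *norm*. Their analysis builds on Arora et al. (2015) and has two parts: a gap between group norms identifies the active block, and the gradient is aligned with the generating blocks. Both parts assume weights close to the truth. We show that a faint alignment is already present at random weights, and that the concentration of group norms turns it into exact support recovery.

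The question we address is: *does K-subspaces find the true subspaces from a random initialization?* Our contributions are the following.

**Global convergence for two subspaces.** Under a mild condition on the principal angles, the classical method is exact after three updates.

**Failure for three or more.** We determine the limiting law of the partition after one classical update, given an eigengap. It yields arrangements on which the method is trapped, whatever the fixed number of candidates.

**Global convergence with gradient steps.** We determine the limiting law after two gradient updates, for every $K$ and with no eigengap. Enough candidates, or enough independent runs, then give exact recovery.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $[X,Y]=XY-YX$. The symbols $O_P$ and $o_P$ denote bounds in probability, and $O_F(a)$ is a matrix of Frobenius norm $O_P(a)$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

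## 2 Group-sparsity in subspace clustering

### 2.1 Union-of-subspaces generative model

We use the semi-random model (Soltanolkotabi and Candès, 2012). Let $S_1,\dots,S_K\subset\mathbb R^n$ be fixed subspaces of dimension $d$, with orthogonal projectors $P_j$. Each of $N$ independent points $y_i$ is drawn by choosing $j$ uniformly and then a uniform unit vector in $S_j$. This is a group-sparse model with one active group.

The squared *affinity* of $S_j$ and $S_k$ is $\operatorname{tr}(P_jP_k)/d\in[0,1]$. We set

$$r=\frac dn,\qquad \Sigma=\sum_jP_j,\qquad G_{jk}=\frac{\operatorname{tr}(P_jP_k)}d-r .$$

The matrix $G$ is the Gram matrix of the $(P_j-rI)/\sqrt d$, so $G\succeq0$ and $\|G\|_2\le K$.

### 2.2 K-subspaces as an autoencoder

The method maintains $L$ candidates with orthonormal bases $A_\ell\in\mathbb R^{n\times d}$, and seeks to minimize

$$\frac1N\sum_i\min_\ell\|y_i-A_\ell A_\ell^Ty_i\|_2^2=1-\frac1N\sum_i\max_\ell\|A_\ell^Ty_i\|_2^2 .$$

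This is the loss of a tied-weight group-sparse autoencoder that passes only the block of largest norm. Each point is assigned to that block, and the clusters have scatter matrices

$$\widehat C_\ell=\frac{dKL}N\sum_{i\text{ assigned to }\ell}y_iy_i^T .$$

We consider two updates.

- The **classical update** replaces candidate $\ell$ by a top-$d$ eigenspace of $\widehat C_\ell$.
- The **gradient update** is the projected gradient step, which replaces it by the range of $(I+\eta\widehat C_\ell)A_\ell$.

A candidate with an empty cluster is left unchanged. All iterations use the same data. The initial candidates are independent, uniformly random subspaces, with projectors $\Pi_1,\dots,\Pi_L$. We write $\widehat\Pi^t_\ell$ for the projectors after $t$ updates, and call the assignment they induce *partition $t$*.

## 3 Random initialization and convergence

### 3.1 Gaussian rounding

Let $V\succeq0$ be a $K\times K$ matrix with positive diagonal, and draw $z_1,\dots,z_L$ independently from $\mathcal N(0,V)$. We denote by $\operatorname{Round}(V)$ the law of the labels

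$$\ell(j)=\arg\max_\ell\,(z_\ell)_j,\qquad j=1,\dots,K .$$

This is the rounding scheme that Frieze and Jerrum (1997) introduced for MAX $k$-CUT.

A partition *follows* $\operatorname{Round}(V)$ if there are labels $\ell(j)$, determined by the initialization, with two properties. Their law is within $o(1)$ of $\operatorname{Round}(V)$ in total variation. Moreover, w.h.p. every data point of each $S_j$ is assigned to $\ell(j)$, without ties.

If the labels are distinct, the partition is exact. One classical update then returns all the $S_j$, and later updates change nothing.

### 3.2 Theoretical analysis

**Assumptions.** We fix $K,L\ge2$, $\delta>0$ and $C_0\ge3$, and let $d\to\infty$ along any sequence of instances satisfying the following.

1. *Distinct subspaces:* $\operatorname{tr}(P_jP_k)/d\le1-\delta$ for $j\ne k$.
2. *Ambient dimension:* $n\le C_0d$. Running the method in the span of the data always gives $n\le Kd$.
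3. *Sample size:* $d^3\le N\le d^{C_0}$.

Since $\operatorname{tr}(P_jP_k)\ge2d-n$, the first assumption implies $1-r\ge\delta/2$. Constants may depend on all fixed parameters.

**Support recovery.** The *energy* of a projector $\Pi'_\ell$ on $S_j$ is its mean squared group norm, $e_{j\ell}=\operatorname{tr}(P_j\Pi'_\ell)/d$. Energies decide the assignment whenever their differences exceed the following error.

**Proposition 1 (Group-norm deviations).** *Let the projectors $\Pi'_\ell$ be independent of the data, and let the $\widehat\Pi_\ell$ be arbitrary. W.h.p., for all $j,\ell,m$ and all data points $y\in S_j$,*

$$\big|y^T(\widehat\Pi_\ell-\widehat\Pi_m)y-(e_{j\ell}-e_{jm})\big|\le\Delta:=\frac{C\log d}d\max_{\ell,m}\|\Pi'_\ell-\Pi'_m\|_F+2\max_\ell\|\widehat\Pi_\ell-\Pi'_\ell\|_2 .$$

The relevant randomness of the initialization is carried by the vectors $\xi_\ell\in\mathbb R^K$ with entries

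$$\xi_{j\ell}=\operatorname{tr}\big(P_j(\Pi_\ell-\bar\Pi)\big),\qquad\bar\Pi=\frac1L\sum_m\Pi_m .$$

They are of constant order and asymptotically Gaussian.

**Lemma 1 (Conditions for support recovery).** *In the setting of Proposition 1, suppose that*

$$e_{j\ell}=m_j+\beta\big((Q\xi_\ell)_j+o_P(1)\big)\quad\text{and}\quad\Delta=o_P(\beta).$$

*Here $m_j$, $\beta>0$ and $Q$ are deterministic, $Q$ is bounded, and the diagonal of $QGQ^T$ is bounded away from zero. Then the partition induced by the $\widehat\Pi_\ell$ follows $\operatorname{Round}(QGQ^T)$.*

Both statements are proved in Appendix A.

**Alignment property.** At initialization the energies differ by order $1/d$, while individual squared group norms fluctuate by order $d^{-1/2}$. Partition 0 is therefore almost pure noise. Nevertheless, its scatter matrices lean toward the true projectors. Let $C_\ell$ be the expectation over the data of the first scatter matrix $\widehat C_\ell$.

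**Proposition 2 (Alignment at a random start).** *There is a deterministic $\tau=\Theta(d^{-1/2})$ such that*

$$C_\ell=\Sigma+\tau\Big(\sum_j\xi_{j\ell}P_j+M_\ell\Big)+O_F(d^{-1/2}),\qquad M_\ell=2\sum_jP_j(\Pi_\ell-\bar\Pi)P_j .$$

The proof is in Appendix B. The term $M_\ell$ is comparable in norm to the aligned term, but it will affect the energies of all candidates almost equally. We now state our main results, which are proved in Appendix C.

**Theorem 1 (Two subspaces).** *Let $K=L=2$, and let $\theta_1,\dots,\theta_d$ be the principal angles between $S_1$ and $S_2$. Suppose that, for every fixed $b$, only $o(d)$ of them satisfy $\cos\theta_i\le b/\sqrt d$. Under classical updates, w.h.p. partition 2 is exact and the third update returns $S_1$ and $S_2$.*

For general $K$, let $\lambda_1\ge\dots\ge\lambda_n$ and $u_1,\dots,u_n$ be the eigenvalues and eigenvectors of $\Sigma$. When $\lambda_d>\lambda_{d+1}$, define

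$$\mathcal R(X)=\sum_{a\le d<b}\frac{u_a^TXu_b}{\lambda_a-\lambda_b}\,(u_au_b^T+u_bu_a^T),\qquad H_{jk}=\frac{\langle P_j,\mathcal R(P_k)\rangle}d .$$

**Theorem 2 (Law of the classical method).** *Suppose that $\lambda_d-\lambda_{d+1}$ and all $H_{jj}$ are bounded away from zero. Under classical updates, partition 1 follows $\operatorname{Round}(HGH)$.*

Two rows of $H$ can be positive multiples of each other, in which case the corresponding subspaces are merged. Section 4.1 uses this to prove the following.

**Corollary 1 (Failure).** *For every $K\ge3$ there are arrangements satisfying the assumptions on which, for every fixed $L$, w.h.p. the classical method has exactly two nonempty clusters at all times $t\ge1$.*

Gradient updates avoid this degeneracy.

**Theorem 3 (Law of the gradient method).** *Let $\eta=d^{-\alpha}$ with $\alpha\in(0,1/4)$ fixed. Under gradient updates, partition 2 follows $\operatorname{Round}(G^5)$.*

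**Corollary 2 (Global convergence).** *Perform a fixed number $B\ge1$ of independently initialized runs of two such gradient updates. Group two points together if they share a cluster in every run. The resulting partition is exact with probability at least*

$$1-\binom K2L^{-B\chi}-o(1),\qquad\chi=\frac{\delta^5}{128\,\|G\|_2^4}.$$

A single run thus succeeds on every arrangement, with any prescribed confidence, once $L$ is large enough. Alternatively, $L=2$ and $B=O(K^4\delta^{-5}\log K)$ give success probability $0.99$. In both cases, PCA on the clusters returns the subspaces exactly.

**Comparison with prior work.** Other algorithms provably cluster unions of subspaces (Soltanolkotabi and Candès, 2012; Heckel and Bölcskei, 2015; Anderson et al., 2024). Our results concern K-subspaces itself, and differ from its existing theory in two ways.

**(a)** They need no warm start. To our knowledge, they are the first recovery guarantees for iterated K-subspaces from a data-independent start.

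**(b)** They identify the limiting distribution of the outcome, so they describe failure as well as success.

For EM on Gaussian location mixtures, the analogous results are global convergence with two components (Xu et al., 2016; Daskalakis et al., 2017), failure with more (Jin et al., 2016), and the benefit of extra centers (Dasgupta and Schulman, 2000). Those arguments rely on distinct means, whereas all means here are zero.

## 4 Worked examples

### 4.1 Two bundles of subspaces

We prove Corollary 1. Choose unit vectors $a_j\in\mathbb R^2$ at distinct angles $\varphi_j$, with $\lceil K/2\rceil$ of them in $[-1^\circ,1^\circ]$ and the rest in $[59^\circ,61^\circ]$. Let $S_j=a_j\otimes\mathbb R^d\subset\mathbb R^{2d}$ and $w=\sum_je^{2i\varphi_j}$.

The eigengap of $\Sigma$ is $|w|$, and its top eigenspace is $a_*\otimes\mathbb R^d$, where $a_*$ has angle $\varphi_*=\frac12\arg w$. If the angles were exactly $0^\circ$ and $60^\circ$, we would have $|w|\ge K/2$ and $\arg w\in[30^\circ,60^\circ]$. The actual angles move $w$ by at most $0.035K$. Hence $|w|\ge0.46K$ and $\varphi_*\in[12^\circ,33^\circ]$.

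Direct computation gives $H=hh^T/(2|w|)$ with $h_j=\sin2(\varphi_j-\varphi_*)$. These numbers are negative on the first bundle and positive on the second. Since $HGH$ is a positive multiple of $hh^T$, Theorem 2 shows that w.h.p. partition 1 consists of the two bundles.

By the proof of that theorem, the idle candidates lie within $o_P(1)$ of $a_*\otimes\mathbb R^d$ in spectral norm. They are at least $11^\circ-o_P(1)$ from every data point. By (1) in Appendix A, the next update moves each occupied candidate to within $o_P(1)$ of $a\otimes\mathbb R^d$, for some $a$ in the arc of its bundle. It is then within $2^\circ+o_P(1)$ of its own points and at least $58^\circ-o_P(1)$ from the others. The partition therefore repeats forever. ∎

### 4.2 Random subspaces

Let the $S_j$ be independent and uniformly random, with $n/d$ a constant larger than one.

For $K=2$, the cosines of the principal angles are, up to bounded factors, the singular values of a $d\times d$ Gaussian matrix divided by $\sqrt d$. The quarter-circle law has no atom at zero, so Theorem 1 applies.

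For any $K$, Lemma 2(a) below gives $G=(1-r)I+o_P(1)$. The labels in Theorem 3 are then asymptotically independent and uniform, and

$$\mathbb P(\text{partition 2 is exact})\longrightarrow\prod_{i=1}^{K-1}\Big(1-\frac iL\Big).$$

This limit equals $K!/K^K$ when $L=K$. It is close to one precisely when $L\gg K^2$.

## 5 Conclusions

From a random start, classical K-subspaces recovers two subspaces under a mild angle condition, and can be trapped for every $K\ge3$. Two initial gradient steps, together with extra candidates or runs, give exact recovery on every arrangement with affinity bounded away from one.

Our results are asymptotic in $d$ for fixed $K$ and $L$, concern noiseless data, and use $N\ge d^3$, which we have not optimized. For the classical update, we do not determine the outcome on arrangements outside Theorems 1 and 2, such as exactly orthogonal subspaces.

## Appendix A: Group-norm bounds

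We use the Hanson–Wright, matrix Bernstein, Slepian and VC inequalities in their standard forms (Vershynin, 2018), together with three further results.

**(F1)** A function of $\Pi_1,\dots,\Pi_L$ that is $\Lambda$-Lipschitz in Frobenius norm has variance $O(\Lambda^2/n)$ (Meckes, 2019, Chapter 5).

**(F2)** Let $f$ be a Laplacian eigenfunction with mean zero and variance one on a compact Riemannian manifold without boundary. Its law is within $2\,\mathbb E\big|\|\nabla f\|^2/\mathbb E\|\nabla f\|^2-1\big|$ of $\mathcal N(0,1)$ in total variation (Meckes, 2009).

**(F3)** Let $g\sim\mathcal N(0,I_d)$, let $Q_1,\dots,Q_L$ be symmetric, and let $V\succ0$. The Wasserstein-1 distance between $\big((g^TQ_\ell g-\operatorname{tr}Q_\ell)/\sqrt d\big)_\ell$ and $\mathcal N(0,V)$ is at most

$$C\Big(\sum_{\ell,m}\mathbb E\big(V_{\ell m}-2g^TQ_\ell Q_mg/d\big)^2\Big)^{1/2},$$

where $C$ depends on $L$ and the extreme eigenvalues of $V$ (Nourdin et al., 2010).

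Let $\mathbb E_j$ and $\mathbb P_j$ refer to a uniform unit vector $y\in S_j$. For a set $F$, define

$$C(F)=dL\sum_j\mathbb E_j[yy^T1_F(y)],\qquad\widehat C(F)=\frac{dKL}N\sum_iy_iy_i^T1_F(y_i).$$

If $F$ is independent of the data, a variance computation and matrix Bernstein give, since $N\ge d^3$,

$$\|\widehat C(F)-C(F)\|_F=O_P(d^{-1/2}),\qquad\|\widehat C(F)-C(F)\|_2=O_P(\sqrt{\log d}/d).\tag{1}$$

For symmetric $X$, the fourth moments of the sphere give

$$\mathbb E_j[(y^TXy)\,yy^T]=\frac{\operatorname{tr}(P_jX)P_j+2P_jXP_j}{d(d+2)},\qquad\operatorname{Var}_j(d\,y^TXy)\le2\|X\|_F^2.\tag{2}$$

Finally, let $\mathcal L_\Pi(X)=(I-\Pi)X\Pi+\Pi X(I-\Pi)$. On symmetric matrices, this is an orthogonal projection of rank $d(n-d)$ that annihilates $I$.

**Lemma 2 (Random projectors).** *Let $\Pi$ be a uniformly random projector of rank $d$, and let $c_0=\frac{2d(n-d)}{(n-1)(n+2)}$.*

*(a) For symmetric $X$ with traceless part $X_0$, $\operatorname{tr}(X\Pi)$ has mean $r\operatorname{tr}X$ and variance $c_0\|X_0\|_F^2/n$.*

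*(b) $\langle P_j,\mathcal L_\Pi(P_k)\rangle$ has mean $c_0dG_{jk}$ and variance $O(1)$.*

*(c) Along any subsequence on which $r$ and $G$ converge, $(\operatorname{tr}(P_j\Pi)-rd)_j$ converges in law to $\mathcal N(0,2r^2(1-r)G)$.*

*Proof.* The group $SO(n)$ acts irreducibly on the traceless symmetric matrices, a space of dimension $(n-1)(n+2)/2$. By Schur's lemma, the covariance operator of $\Pi-rI$ and the operator $\mathbb E\mathcal L_\Pi$ are scalar on this space. Their traces are $d(n-d)/n$ and $d(n-d)$. This gives (a) and the mean in (b). The variance in (b) follows from (F1) with $\Lambda=O(\sqrt d)$.

For (c), fix $v\in\mathbb R^K$ and set $X=\sum_jv_j(P_j-rI)$, so that $\|X\|_F^2=d\,v^TGv$. If $v^TGv\to0$, then $\operatorname{tr}(X\Pi)\to0$ in probability by (a). Otherwise, note that $\operatorname{tr}(X\Pi)$ is a matrix coefficient of an irreducible representation, and hence a Laplacian eigenfunction on $SO(n)$. Its squared gradient is proportional to $\|[X,\Pi]\|_F^2=\langle X,\mathcal L_\Pi(X)\rangle$. By (b), this has mean $\Theta(d)$ and variance $O(1)$. Now apply (F2), (a) and the Cramér–Wold theorem. ∎

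*Proof of Proposition 1.* Condition on the $\Pi'_\ell$. In an orthonormal basis of $S_j$, write $y=g/\|g\|_2$ with $g$ standard Gaussian. Let $X_0$ be the traceless part of the compression of $\Pi'_\ell-\Pi'_m$ to $S_j$. Then

$$y^T(\Pi'_\ell-\Pi'_m)y-(e_{j\ell}-e_{jm})=g^TX_0g/\|g\|_2^2 .$$

Hanson–Wright gives $\mathbb P(|g^TX_0g|>u\|X_0\|_F)\le2e^{-cu}$ for $u\ge1$, and $\|g\|_2^2\ge d/2$ except with probability $e^{-cd}$. Take $u=C\log d$ and a union bound over the $N\le d^{C_0}$ points. Replacing $\Pi'$ by $\widehat\Pi$ adds the second term of $\Delta$. ∎

*Proof of Lemma 1.* Set $\ell(j)=\arg\max_\ell(Q\xi_\ell)_j$. It suffices to argue along subsequences on which $r$, $G$ and $Q$ converge. Up to a shift common to all $\ell$, Lemma 2(c) shows that the $Q\xi_\ell$ converge to independent Gaussian vectors with covariance proportional to $QGQ^T$. Ties have probability zero in the limit. Hence the labels have the stated law, and the winning margins exceed any $o_P(1)$ quantity w.h.p. Proposition 1 then assigns every point of $S_j$ to $\ell(j)$. ∎

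## Appendix B: Scatter computation

*Proof of Proposition 2.* For a fixed unit vector $y$, the scores $s_\ell=y^T\Pi_\ell y$ are independent Beta variables with mean $r$ and variance $\sigma^2=2r(1-r)/(n+2)$. Let $q_0=1$, $q_1(s)=(s-r)/\sigma$, $q_2,\dots$ be the orthonormal polynomials of this law. We expand the indicator that $\ell$ wins in the product basis. By symmetry,

$$L\cdot1\{s_\ell=\max_ms_m\}=1+\frac{aL}{(L-1)\sigma}\,y^T(\Pi_\ell-\bar\Pi)y+L\,\rho(y).\tag{3}$$

Here $a=\mathbb E\max_mq_1(s_m)$, which tends to the expected maximum of $L$ independent standard Gaussians. The remainder $\rho$ contains the terms of total degree at least two, and its squared coefficients sum to at most one.

The function $y\mapsto q_k(y^T\Pi y)$ is a spherical harmonic of degree $2k$. Indeed, it has degree $2k$, and any polynomial of lower degree, averaged over the stabilizer of $\Pi$, becomes a polynomial in $y^T\Pi y$ of degree less than $k$, to which $q_k$ is orthogonal.

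For unit vectors $y,y'$ with $t=y^Ty'$, the addition theorem and Laplace's integral formula (Atkinson and Han, 2012) therefore give

$$\mathbb E\,q_k(y^T\Pi y)\,q_{k'}(y'^T\Pi y')=1\{k=k'\}Z_k(t),\qquad Z_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\omega\big)^{2k},$$

where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

Put $\zeta=t^2+(1-t^2)\omega^2\in[0,1]$, so that $|Z_k(t)|\le\mathbb E\zeta^k$. If $\sum_mk_m\ge2$, then $|\prod_mZ_{k_m}(t)|\le\mathbb E\zeta^2$. Taking expectations over the initialization,

$$|\mathbb E\rho(y)\rho(y')|\le\mathbb E\zeta^2\le2t^4+6/(n-1)^2 .$$

For independent uniform unit vectors $y,y'\in S_j$, we have $\mathbb Et^2=1/d$ and $\mathbb Et^6\le15/d^3$. Hence

$$\mathbb E\big\|d\,\mathbb E_j[\rho(y)yy^T]\big\|_F^2\le d^2\,\mathbb E\big[2t^6+6t^2/(n-1)^2\big]=O(1/d).$$

Multiply (3) by $d\,yy^T$, apply $\sum_j\mathbb E_j$, and use (2). The claim follows with $\tau=aL/\big((L-1)\sigma(d+2)\big)$. ∎

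In particular, $\|C_\ell-\Sigma\|_2=O_P(d^{-1/2})$ and $\|C_\ell-\Sigma\|_F=O_P(1)$.

## Appendix C: Convergence from a random start

We write $\Pi^t_\ell$ for the *population iterates*, obtained by using $C(\cdot)$ in place of $\widehat C(\cdot)$. They depend only on the initialization.

### Proof of Theorem 1

Let $J=P_1-P_2$, and let $\kappa(X)$ be the sum of the $d$ largest eigenvalues of $X$. The function $\kappa$ is convex and $\sqrt d$-Lipschitz in Frobenius norm.

The bisectors of the pairs of principal vectors span a top-$d$ eigenspace of $\Sigma$, with eigenvalues $1+\cos\theta_i$. Call its projector $\Pi_*$. The remaining eigenvalues are of the form $1-\cos\theta_i$ or zero, and

$$\|[J,\Pi_*]\|_F^2=2\sum_i\sin^2\theta_i\ge2\delta d .\tag{4}$$

*Step 1: stability.* We claim that if $\|E\|_F=O_P(1)$ and $\Pi$ is a top-$d$ projector of $\Sigma+E$, then

$$\|\Pi-\Pi_*\|_F=o_P(\sqrt d),\qquad\langle\Sigma,\Pi_*-\Pi\rangle=o_P(\sqrt d).\tag{5}$$

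Let $W=|\Sigma-I|$. We have $\Sigma-I=W(2\Pi_*-I)$ and $(\Pi-\Pi_*)^2=\Pi_*(I-\Pi)\Pi_*+(I-\Pi_*)\Pi(I-\Pi_*)$. Together with the optimality of $\Pi$, these give

$$0\le\langle W,(\Pi-\Pi_*)^2\rangle=\langle\Sigma,\Pi_*-\Pi\rangle\le\|E\|_F\|\Pi-\Pi_*\|_F=O_P(\sqrt d).$$

Only $o(d)$ eigenvalues of $W$ are below $b/\sqrt d$, and $(\Pi-\Pi_*)^2\preceq I$. Hence $\|\Pi-\Pi_*\|_F^2\le o(d)+O_P(d)/b$ for every fixed $b$. This proves the first claim. Substituting it into the display proves the second.

*Step 2: curvature.* Let $M=M_1=-M_2$, and define the convex function

$$\Psi(s)=\kappa\big(\Sigma+\tau(sJ+M)\big)+\kappa\big(\Sigma-\tau(sJ+M)\big).$$

Fix $s_0>0$ and put $t=\tau s_0$. For $X=\Sigma\pm\tau M$, let $\Pi$ be a top-$d$ projector of $X$. Let $Z=\gamma t[J,\Pi]$, which is skew-symmetric, with $\gamma>0$ a small constant.

We have $e^{\pm Z}\Pi e^{\mp Z}=\Pi\pm[Z,\Pi]$ up to an error of nuclear norm $O(\|Z\|_F^2)$. Also, $\langle J,[Z,\Pi]\rangle=\gamma t\|[J,\Pi]\|_F^2$. Testing $X\pm tJ$ against these two projectors gives

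$$\kappa(X+tJ)+\kappa(X-tJ)-2\kappa(X)\ge(2\gamma-C\gamma^2)\,t^2\|[J,\Pi]\|_F^2 .$$

By (4) and (5), w.h.p. $\Psi(s_0)+\Psi(-s_0)-2\Psi(0)\ge3cs_0^2$, with $c>0$ independent of $s_0$.

Exchanging the two initial candidates sends $M$ to $-M$, so $\mathbb E\Psi(s_0)=\mathbb E\Psi(-s_0)$. Both $\Psi(s_0)$ and $\Psi(-s_0)$ are $O(1)$-Lipschitz in the initialization, so (F1) gives $\Psi(s_0)-\Psi(-s_0)=o_P(1)$. By convexity, w.h.p.

$$\Psi(s)-\Psi(0)\ge cs_0|s|\qquad\text{for all }|s|\ge s_0.\tag{6}$$

*Step 3: the first update.* Now let $s=(\xi_{11}-\xi_{21})/2$, $u=(\xi_{11}+\xi_{21})/2$ and $X_\pm=\Sigma\pm\tau(sJ+M)$. By Proposition 2 and (1),

$$\widehat C_1/(1+\tau u)=X_++O_F(d^{-1/2}),\qquad\widehat C_2/(1-\tau u)=X_-+O_F(d^{-1/2}).$$

By (5), $\widehat\Pi^1_1$ is within $o_P(\sqrt d)$ of a top-$d$ projector of $X_+$ in Frobenius norm. Its optimality for $\widehat C_1$ therefore gives $\langle X_+,\widehat\Pi_1^1\rangle\ge\kappa(X_+)-o_P(1)$. The same holds for $X_-$ and $\widehat\Pi^1_2$.

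Let $D=\widehat\Pi^1_1-\widehat\Pi^1_2$. Adding the two inequalities, and bounding the terms that do not involve $J$ by $\Psi(0)$, yields

$$s\tau\langle J,D\rangle\ge\Psi(s)-\Psi(0)-o_P(1).$$

On the event $|s|\ge s_0$, (6) gives $|\langle J,D\rangle|\ge c's_0\sqrt d$ w.h.p. By (5), both $\|D\|_F$ and $\langle P_1+P_2,D\rangle$ are $o_P(\sqrt d)$. Thus $\langle P_1,D\rangle$ and $\langle P_2,D\rangle$ have opposite signs. Chebyshev's inequality and (2) give

$$\mathbb P_j\big(y^TDy\cdot\langle P_j,D\rangle\le0\big)\le2\|D\|_F^2/\langle P_j,D\rangle^2=o_P(1).$$

Sign sets of quadratic forms have VC dimension $O(d^2)=o(N)$. So, up to relabeling, partition 1 misassigns a fraction $q=o_P(1)$ of the data on this event. By Lemma 2(c), $s$ is asymptotically Gaussian with variance bounded away from zero. Letting $s_0\downarrow0$ shows that $q=o_P(1)$ unconditionally.

*Step 4: exactness.* For $y_i\in S_j$, let $Y_i=d\,y_iy_i^T-P_j$. Then $\|Y_i\|_F\le d$, and by (2) the second-moment operator of $Y_i$ has norm at most 2. By matrix Bernstein, its empirical version has norm at most 3 w.h.p. It follows that $\frac{d^2}N\sum_i(v^Ty_i)^4\le8$ for all unit vectors $v$.

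By Cauchy–Schwarz, the scatter matrix of the misassigned points has spectral norm $O(\sqrt q)$. With (1), the next scatter matrices are therefore $2P_j+o_P(1)$ in spectral norm, and so $\|\widehat\Pi^2_j-P_j\|_2=o_P(1)$. Apply Proposition 1 with $\Pi'_j=P_j$. The energy gap is at least $\delta$, so partition 2 is exact w.h.p. Each cluster then spans its subspace. ∎

### Proof of Theorem 2

Let $\Pi_*$ be the top-$d$ projector of $\Sigma$. The eigengap allows a resolvent expansion:

$$\Pi^1_\ell=\Pi_*+\mathcal R(C_\ell-\Sigma)+E_\ell,\qquad\|E_\ell\|_2=O(\|C_\ell-\Sigma\|_2^2)=O_P(1/d).$$

The operator $\mathcal R$ is self-adjoint and positive semidefinite, has norm $1/(\lambda_d-\lambda_{d+1})$, and annihilates $I$. In particular $\|\mathcal R(P_j)\|_F=O(\sqrt d)$, so Lemma 2(a) gives $\langle\mathcal R(P_j),M_\ell\rangle=O_P(1)$. By Proposition 2, the energies of $\Pi^1_\ell$ are

$$e_{j\ell}=\langle P_j,\Pi_*\rangle/d+\tau(H\xi_\ell)_j+O_P(1/d).$$

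Moreover, $\|\Pi^1_\ell-\Pi_*\|_F=O_P(1)$. By (1) and the eigengap, $\|\widehat\Pi^1_\ell-\Pi^1_\ell\|_2=O_P(\sqrt{\log d}/d)$. Hence $\Delta=O_P(\log d/d)=o_P(\tau)$.

The properties of $\mathcal R$ also give $0\preceq H\preceq G/(\lambda_d-\lambda_{d+1})$. Therefore $H$ is bounded, and $(HGH)_{jj}\ge c(H^3)_{jj}\ge cH_{jj}^3$. Lemma 1 applies with $Q=H$. ∎

### Proof of Theorem 3

Let $T(\Pi,X)$ be the projector onto the range of $Y=(I+X)\Pi$. Explicitly, $T=Y(Y^TY+I-\Pi)^{-1}Y^T$. For $\|X\|_2\le1/2$, the inverted matrix is at least $I/4$. On this domain, $T$ is therefore $O(1)$-Lipschitz in both arguments, in the spectral and in the Frobenius norm. Differentiating the formula gives, for symmetric $X$ and $E$,

$$\|T(\Pi,X+E)-T(\Pi,X)-\mathcal L_\Pi(E)\|_F\le C(\|X\|_2+\|E\|_2)\|E\|_F.\tag{7}$$

All scatter matrices have bounded spectral norm w.h.p., so these bounds apply to every gradient update.

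*Step 1: the first update.* Let $B_\ell=T(\Pi_\ell,\eta\Sigma+\eta\tau M_\ell)$. The tuple $(B_\ell)$ is exchangeable and $O(1)$-Lipschitz in the initialization. Proposition 2 and (7) give

$$\Pi^1_\ell=B_\ell+\eta\tau\sum_k\xi_{k\ell}\mathcal L_{\Pi_\ell}(P_k)+O_F(\eta^2).$$

Fix $j$, and let $Q_\ell$ be the compression of $\Pi^1_\ell$ to $S_j$. Assignments are scale invariant, so we may represent a point of $S_j$ by a standard Gaussian $g$, with scores $g^TQ_\ell g/\sqrt d$.

By (F1) and exchangeability, $\langle P_j,B_\ell\rangle$ is within $O_P(1)$ of a number that does not depend on $\ell$. With Lemma 2(b), the scores have conditional means

$$\mu_\ell=\mu+\eta\tau\sqrt d\,c_0(G\xi_\ell)_j+o_P(\eta),\tag{8}$$

where $\mu$ does not depend on $\ell$.

Their conditional covariances are $2\operatorname{tr}(P_j\Pi^1_\ell P_j\Pi^1_m)/d$. Replacing $\Pi^1$ by $B$ changes these by $O_P(\eta/\sqrt d)$. By (F1) and exchangeability, the covariance matrix is thus within $O_P(d^{-1/2})$ of a deterministic matrix $V=v_jI+w_j\mathbf 1\mathbf 1^T$.

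Replacing $B$ by the initial projectors changes $V$ by $O(\eta)$. Since $\operatorname{tr}(P_j\Pi P_j\Pi)=\operatorname{tr}(P_j\Pi)-\frac12\langle P_j,\mathcal L_\Pi(P_j)\rangle$, Lemma 2 gives

$$v_j=2r^2(1-r)+o(1),\qquad w_j=2r^2+o(1).$$

*Step 2: the next assignment.* Each $g^TQ_\ell Q_mg/d$ has conditional variance $O(1/d)$. By (F3), the score vector is within $O_P(d^{-1/2})$ of $\mathcal N((\mu_\ell)_\ell,V)$ in Wasserstein distance. The two can therefore be coupled to within $d^{-1/4}$, except with probability $O_P(d^{-1/4})$. Differences of the Gaussian coordinates have bounded densities. This has two consequences:

- The probability $p_{j\ell}$ that $\ell$ wins equals its Gaussian counterpart up to $O_P(d^{-1/4})=o_P(\eta)$.
- The set $F_0=\{y:|y^T(\Pi^1_\ell-\Pi^1_m)y|\le2/d\text{ for some }\ell\ne m\}$ has $\mathbb P_j(F_0)=O_P(d^{-1/4})$.

The Gaussian winning probability does not depend on $w_j$. With $\bar\mu$ the average of the $\mu_m$, it equals

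$$\frac1L+\frac{a_L}{L-1}\cdot\frac{\mu_\ell-\bar\mu}{\sqrt{v_j}}+O\big(\max_m|\mu_m-\bar\mu|^2\big),$$

where $a_L$ is the expected maximum of $L$ independent standard Gaussians. Since $\sum_\ell\xi_\ell=0$, (8) yields

$$Lp_{j\ell}=1+\eta\,\vartheta_{j\ell},\qquad\vartheta_{j\ell}=c_1(G\xi_\ell)_j+o_P(1),$$

where $c_1=\Theta(1)$ is positive, deterministic and independent of $j$.

For any set $F$, the variance bound in (2) and Cauchy–Schwarz give $\|d\,\mathbb E_j[yy^T1_F]-\mathbb P_j(F)P_j\|_F\le\sqrt2$. The population scatter matrices of partition 1 are therefore

$$C^1_\ell=\Sigma+\eta\sum_k\vartheta_{k\ell}P_k+O_F(1).$$

*Step 3: the second update.* Let $B'_\ell=T(\Pi_\ell,\eta\Sigma)$. Then $\Pi^1_\ell=B'_\ell+O_F(\eta)$ and $\|B'_\ell-\Pi_\ell\|_2=O(\eta)$. The Lipschitz bound and (7) give

$$\Pi^2_\ell=T(B'_\ell,\eta\Sigma)+\eta^2\sum_k\vartheta_{k\ell}\mathcal L_{\Pi_\ell}(P_k)+O_F(\eta+\eta^3\sqrt d).$$

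The first term is a Lipschitz function of $\Pi_\ell$ alone. By (F1), its energy on $S_j$ is $m_j+O_P(1/d)$, with $m_j$ independent of $\ell$. The last term changes the energies by $O_P(\eta/\sqrt d+\eta^3)=o_P(\eta^2)$. By Lemma 2(b),

$$e_{j\ell}=m_j+c_0c_1\eta^2\big((G^2\xi_\ell)_j+o_P(1)\big).$$

*Step 4: the sample.* By (1), w.h.p. $\|\widehat\Pi^1_\ell-\Pi^1_\ell\|_2\le1/d$. The empirical and population assignment rules then agree outside $F_0$.

For a unit vector $v$, the variable $d(v^Ty)^2$ is subexponential. Truncating it at $C\log d$ gives $\|C(F_0)\|_2=O_P(d^{-1/4}\log d)=o_P(\eta)$.

The set $F_0$ and the population clusters are independent of the data, so (1) applies to them. The empirical scatter matrices of partition 1 thus differ from $C^1_\ell$ in spectral norm by at most $\|\widehat C(F_0)\|_2+O_P(\sqrt{\log d}/d)=o_P(\eta)$. Hence $\|\widehat\Pi^2_\ell-\Pi^2_\ell\|_2=o_P(\eta^2)$, and

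$$\Delta=O(\log d/\sqrt d)+o_P(\eta^2)=o_P(\eta^2).$$

Finally, $(G^5)_{jj}\ge G_{jj}^5=(1-r)^5$. Lemma 1 applies with $Q=G^2$. ∎

### Proof of Corollary 2

Let $b_j$ be the $j$-th column of $G^{5/2}$. Fix $j\ne k$ and $c\ge0$. Let $u\in\mathbb R^K$ have entries $u_j=1$, $u_k=-c$ and zeros elsewhere. Assumption 1 gives

$$u^TGu\ge(1-r)(1-c)^2+2c\delta\ge\tfrac\delta2\|u\|_2^2 .$$

By Jensen's inequality, $\|b_j-cb_k\|_2^2=u^TG^5u\ge(\delta/2)^5$. Also, $\|b_j\|_2^2\le\|G\|_2^4$. The correlation $\varrho$ between coordinates $j$ and $k$ of $\mathcal N(0,G^5)$ therefore satisfies $\varrho\le0$ or $1-\varrho^2\ge4\chi$.

Let $F\subset\mathbb R^L$ be the set on which the first coordinate is largest. It has Gaussian measure $1/L$. For $\varrho\ge0$, Gaussian hypercontractivity (O'Donnell, 2014) states that two $\varrho$-correlated standard Gaussian vectors both lie in $F$ with probability at most $L^{-2/(1+\varrho)}$. Under $\operatorname{Round}(G^5)$ with $\varrho>0$, it follows that

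$$\mathbb P(\ell(j)=\ell(k))\le L^{-(1-\varrho)/(1+\varrho)}\le L^{-(1-\varrho^2)/4}\le L^{-\chi}.$$

For $\varrho\le0$, Slepian's inequality, applied to the differences of coordinates, bounds this probability by $1/L$. That is again at most $L^{-\chi}$, because $\|G\|_2\ge\delta/2$ implies $\chi\le1$.

The labels of different runs are independent, since they are determined by the initializations. By Theorem 3, w.h.p. no run splits a subspace. A union bound over the pairs $j<k$ completes the proof. ∎
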